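# The contact graph determines the cost of decentralized epidemic management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game in which $K$ regions, coupled by a networked SIR epidemic, each choose a constant level of social distancing. We assume reciprocal contacts, convex distancing costs, regions of comparable weight and a bounded reproduction number. For every connected contact graph, we determine the worst-case loss due to decentralization up to a factor $O(\ln^2K)$. It is the square root of the largest decay centrality of the graph, at an explicit decay rate. For epidemics that are subcritical with a fixed margin, the loss is the price of anarchy (PoA), maximized over all horizons. For general epidemics with final-size costs, it is measured against a planner whose pathogen is more transmissible by a fixed factor $\kappa>1$. This handicap cannot be dropped, even for two regions. In both settings the loss is $\Theta(\sqrt K)$ on the worst graph, and it is bounded on a family of graphs for all parameter values exactly when the family has subexponential growth. On graphs of polynomial growth, and for most values of the transmissibility, the ordinary final-size PoA is at most polylogarithmic in the inverse of the smallest initial infected fraction, whatever $K$. The upper bounds cover all correlated equilibria.

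## I. Introduction

A region that sets its own sanitary rules pays for them in full, but part of the benefit goes to other regions. Lindamulage De Silva, Lasaulce and Morărescu [1] modeled this by a one-shot game built on a networked Susceptible-Infected-Recovered (SIR) model. They gave sufficient conditions for the existence and uniqueness of a Nash equilibrium (NE) under weak interconnection, and computed the price of anarchy (PoA) of a five-region example. Their aim was to tell when decentralization is acceptable, and they left the influence of the graph for future work. For a variant with opinion dynamics, simulations show that denser graphs raise the PoA [2]. To our knowledge, no analytical bound on the PoA of the game of [1] has been published.

Bounds are known for other epidemic games. In the inoculation game with $K$ players, the worst PoA is of order $K$ in general [3], $K^{1/3}$ on the planar grid [4], and $\sqrt{Kd_{\max}}$ for maximum degree $d_{\max}$ [5]. A game with binary actions and a spectral containment condition is studied in [6]. For SI dynamics with investments in links, the loss can be linear in $K$ [7]. For a non-atomic SIR game with product-form contacts, there are bounds exponential in the reproduction number [8]. These results treat particular networks or a worst case over a class of networks. Here we obtain nearly matching bounds for each individual graph, with nonlinear dynamics and players large enough to change the course of the epidemic.

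Assume reciprocal contacts, regions of comparable weight and a bounded reproduction number. Our contributions are the following.

- We bound the cost of every correlated equilibrium in terms of one index of the graph (Theorem 1). Neither weak coupling nor quasi-convexity of the individual costs is required. In the subcritical case the benchmark is the social optimum. Otherwise it is the optimum for a more transmissible pathogen, and a finite horizon must be long enough and costs an extra factor.
- On every connected graph, we construct a game that attains this bound within a factor $O(\ln^2K)$ for long horizons (Theorem 2). This gives a growth criterion for a bounded loss, and an exact coupling threshold for graphs of bounded degree (Corollary 1).
- For final-size costs, we bound the ordinary PoA, subcritical or not, for most values of the transmissibility (Theorem 3). Exceptional values do occur, and reciprocity is needed (Proposition 1).

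Several ideas come from elsewhere. Handicapping the planner is due, in routing games, to Roughgarden and Tardos [9]. Deducing from it a bound for most parameter values follows Friedman [10]. Our decay estimate uses the method of Combes and Thomas [11], and subexponential growth plays a similar role in the theory of $L^p$ spectra [12]. The geometry of a network is related to the efficiency of a different game, one of local coordination, in [13]. The main new tool is Lemma 2, which limits free riding near the epidemic threshold.

Sec. II describes the model. Sec. III states the main bounds, and Sec. IV applies them to families of graphs. The proofs are in the Appendix.

## II. Problem statement

Products, functions and inequalities of vectors are taken componentwise. We write $r(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_\infty$ for the largest absolute row sum, and $\mathbf e_k$ for the $k$th basis vector.

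### A. Epidemic Model

The regions $k\in\mathcal K=\{1,\dots,K\}$, $K\ge2$, are the vertices of a connected undirected graph $G$ with distance $d$. The transmission rate $\beta_{k\ell}\ge0$ from Region $\ell$ to Region $k$ vanishes when $d(k,\ell)>1$, and no row of $\beta$ is zero. The recovery rates satisfy $0<\underline\gamma\le\gamma_k\le\bar\gamma$. Region $k$ chooses a constant action $u_k\in\mathcal U_k=[U_k^{\min},U_k^{\max}]\subset[0,1)$, and we put $v_k=1-u_k$. As in [1], the susceptible and infected fractions follow

$$\dot s_k=-v_ks_k\sum_\ell\beta_{k\ell}i_\ell,\qquad \dot i_k=-\dot s_k-\gamma_ki_k. \tag{1}$$

The initial values satisfy $s_k^0,i_k^0>0$ and $s_k^0+i_k^0\le1$. Let $\epsilon=\min_k i_k^0$. The horizon is $T\in(0,\infty]$, where $T=\infty$ corresponds to the final size.

Define $\Gamma=\mathrm{diag}(\gamma)$ and

$$Q_{k\ell}=\frac{\beta_{k\ell}s_\ell^0}{\gamma_\ell},\qquad g_k=\frac{i_k^0}{s_k^0},\qquad x_k=1-\frac{s_k}{s_k^0},\qquad n_k=\frac{\gamma_k}{s_k^0}\int_0^t i_k .$$

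Integrating (1) gives

$$\dot n=\Gamma(g+x-n),\qquad x=1-e^{-vh},\qquad h=Qn,\qquad n(0)=0. \tag{2}$$

This system is cooperative. Hence $n$, $h$ and $x$, which are nondecreasing in time, are also nondecreasing in $v$ and $\beta$. Unless a time is indicated, they are evaluated at $T$. With $\bar g_k=(1-e^{-\gamma_kT})g_k$, variation of constants yields

$$Q\bar g\le h\le Q(x+\bar g), \tag{3}$$

with equality on the right when $T=\infty$.

The *reproduction number* is $R=r(Q)$. Under the least restrictive profile it becomes $R_{\mathcal U}=r(\bar VQ)\le R$, where $\bar V=\mathrm{diag}(1-U_k^{\min})$. Assumption 1(iii) of [1] implies $R_{\mathcal U}\le1$. The *coupling* is $r(Q^{\rm off})$, where $Q^{\rm off}$ is $Q$ with its diagonal set to zero.

**Assumption 1 (reciprocity).** There are population sizes $N_k>0$ such that $N_k\beta_{k\ell}=N_\ell\beta_{\ell k}$ for all $k,\ell$.

This is the usual balance condition on contacts between two groups. With $\pi_k=N_ks_k^0/\gamma_k$, it makes the matrix $S_{k\ell}=\sqrt{\pi_k/\pi_\ell}\,Q_{k\ell}$ symmetric.

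### B. Game Model

Region $k$ minimizes

$$J_k(u)=C_k(u_k)+c_k\,[s_k^0-s_k(T,u)]=C_k(u_k)+p_kx_k,$$

where $c_k>0$ and $p_k=c_ks_k^0$. The socio-economic cost $C_k$ is nonnegative, nondecreasing, convex and continuously differentiable. The choice made in [1] is $C_k(u_k)=a_ku_k+b_ku_k^2$.

The *weight* of Region $k$ is $m_k=p_k^2/\pi_k$, and we let $M=\max_km_k/\min_km_k$. If every infection counts equally, that is $c_k=N_k$, then $m_k=N_ks_k^0\gamma_k$. The functions $C_k$ may differ arbitrarily between regions.

By an *equilibrium* we mean a correlated equilibrium: a random profile $u\in\mathcal U=\prod_k\mathcal U_k$ such that
$$\mathbb EJ_k(u)\le\mathbb EJ_k(\phi(u_k),u_{-k})$$
for all $k$ and all Borel maps $\phi:\mathcal U_k\to\mathcal U_k$. Pure and mixed NE are special cases. The costs are continuous (see Lemma 1 for $T=\infty$), so a mixed NE exists [14].

### C. Efficiency measures

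Let $\mathrm{OPT}(\kappa)$ be the minimum over $\mathcal U$ of $\sum_kJ_k$ when $\beta$ is replaced by $\kappa\beta$. For $\kappa\ge1$, define

$$\mathrm{PoA}_\kappa=\sup_{\text{equilibria}}\ \mathbb E\sum_kJ_k(u)\Big/\mathrm{OPT}(\kappa).$$

The numerator always refers to the original rates $\beta$. The ordinary price of anarchy is $\mathrm{PoA}=\mathrm{PoA}_1$. It is at least the PoA of [1], which involves only pure NE.

The graph enters through its largest decay centrality [15],

$$D_G(\tau)=\max_{k}\sum_{\ell\in\mathcal K}e^{-2\tau d(k,\ell)}\in[1,K].$$

Given $\varrho\in(0,1)$ and $\nu>0$, set $\bar\nu=\min(\nu,\varrho)$ and define $\tau^*>0$ by

$$\varrho+\bar\nu(\cosh\tau^*-1)=1. \tag{4}$$

## III. Price of anarchy analysis

### A. Upper bound

For a profile $u$, let $w=v(1-x)$ and $W=\mathrm{diag}(w)$, so that $r(WQ)$ is the effective reproduction number at time $T$. Let $\mu_k=\partial x_k/\partial v_k\ge0$. Then $p_k\mu_k$ is the marginal benefit that Region $k$ draws from its own effort. The first lemma does not use Assumption 1.

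**Lemma 1.** *(i) If $T=\infty$, then $r(WQ)<1$ and $x$ is smooth in $v$. With $P=(I-WQ)^{-1}$,*
$$\mu_k=P_{kk}(1-x_k)h_k,\qquad v_k\mu_k\le2 .$$
*Moreover, every $z\ge0$ with $z\le1-e^{-vQ(z+g)}$ satisfies $z\le x$.*

*(ii) If $T<\infty$, then $r(WQ)\le1+\ln(1/\epsilon)/(\underline\gamma T)$.*

*(iii) If $T<\infty$, then $\mu\le\Theta' Q(x+\bar g)$ with $\Theta'=1+\bar\gamma/\underline\gamma+\bar\gamma T$. When $R_{\mathcal U}<1$, one may take $\Theta'=1/(1-R_{\mathcal U})$ instead.*

**Proof:** See Appendix A. ∎

The main difficulty is that $P_{kk}$ can be arbitrarily large near the epidemic threshold. A region could then pay heavily to hold the network at the threshold, while regions that could do so cheaply stay idle. The next lemma shows that the idle regions then have a large marginal benefit as well.

**Lemma 2.** *Let Assumption 1 hold and $T=\infty$. Let $\hat W=\mathrm{diag}(\hat w)$, with $\hat w>0$ and $r(\hat WS)<1$, and let $H=S(I-\hat WS)^{-1}$. For any profile $u$, put $\mathcal F=\{\ell:v_\ell>\hat w_\ell\}$. Then*

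$$\sum_kp_k\big(\mu_k-2(1+\|H\|)h_k\big)^+\le8\sqrt M\,\|H\|^2\,\|H\|_\infty\sum_{\ell\in\mathcal F}p_\ell v_\ell\mu_\ell .$$

**Proof:** See Appendix B. ∎

We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold, let the coupling be at most $\nu$, and let $\bar R\ge\max(1,R)$. Let $\kappa\ge1$ and $\varrho\in(0,1)$ satisfy*

$$\varrho\ge\min\Big\{R_{\mathcal U},\ \frac1\kappa\Big(1+\frac{\ln(1/\epsilon)}{\underline\gamma T}\Big)\Big\}. \tag{5}$$

*Put $\Theta=1$ if $T=\infty$ or $R_{\mathcal U}\le\varrho$, and $\Theta=\bar\gamma/\underline\gamma+\bar\gamma T$ otherwise. Then, with an absolute constant $A$, for every $\lambda\in[0,1)$,*

$$\mathrm{PoA}_\kappa\le\frac{A\,\bar R^6\,\Theta}{\varrho^2(1-\varrho)^4}\cdot\frac{\sqrt{M\,D_G(\lambda\tau^*)}}{(1-\lambda)^2}. \tag{6}$$

**Proof:** See Appendix C. ∎

For $T=\infty$ and any $\kappa>1$, one can take $\varrho=1/\kappa$. The bound then does not depend on the functions $C_k$, the action sets or the initial infections.

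### B. Lower bound

The index $D_G$, the square root and the rate $\tau^*$ in (6) are all attained.

**Theorem 2.** *Let $G$ be any connected graph with $K\ge3$, and let $\nu>0$ and $\varrho\in(0,1)$. There is a game on $G$ that satisfies Assumption 1, has $R\le\varrho$, $M=1$ and coupling at most $\nu$, and has the following property. For $T=\infty$ and for all sufficiently large $T$, every equilibrium satisfies*

$$\mathbb E\sum_kJ_k\ \ge\ \frac{\bar\nu(1-\varrho)}{100}\sqrt{D_G(\tau^*)}\ \mathrm{OPT}(\kappa)\qquad\text{for all }\kappa\in[1,1/\varrho].$$

*All regions of this game have the cost $J_k=5u_k+x_k$ and the same action set $[0,1-\xi]$, for a small $\xi>0$.*

**Proof:** See Appendix D. ∎

### C. The ordinary PoA without subcriticality

One cannot drop Assumption 1, nor take $\kappa=1$ for general epidemics.

**Proposition 1.** *Let $T=\infty$.*

*(i) For each $\nu\in(0,1/4]$, there is a two-region game that satisfies Assumption 1 and has $M=1$, coupling $\nu$, $R\le5/4$ and $\mathrm{PoA}\ge1/(42\nu)$.*

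*(ii) Without Assumption 1, for each $\kappa\ge1$ there is a game on the path with $K$ vertices that has equal $p_k$, $R=1/2$ and $\mathrm{PoA}_\kappa\ge(K-1)/14$.*

**Proof:** See Appendix E. ∎

By (i), weak interconnection alone does not guarantee efficiency. That example is tuned to the epidemic threshold, and the next result shows that such tuning is necessary.

**Theorem 3.** *Let Assumption 1 hold, $T=\infty$ and $\bar R\ge\max(1,R)$. Fix $\eta\in(0,1)$ and let $\delta=\eta/(2+\ln(1/\epsilon))$. For all $t\in[0,1]$ outside a set of measure at most $\eta$, the game with rates $e^t\beta$ satisfies*

$$\mathrm{PoA}\le A'\,\bar R^6\,\delta^{-4}\sqrt{M\,D_G\big(\sqrt{\delta/2}\big)},$$

*where $A'$ is an absolute constant.*

**Proof:** See Appendix F. ∎

## IV. Performance analysis on families of graphs

Fix $\varrho\in(0,1)$, $\nu>0$ and $\bar R,\bar M\ge1$. Consider the games on $G$ that satisfy Assumption 1 and have $R\le\bar R$, $M\le\bar M$ and coupling at most $\nu$. Let $\mathcal P(G)$ denote either of the following:

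- the supremum of $\mathrm{PoA}$ over those games with $R_{\mathcal U}\le\varrho$, the horizon being arbitrary;
- the supremum of $\mathrm{PoA}_{1/\varrho}$ over those games with $T=\infty$.

For a family of connected graphs, let $B(j)$ be the supremum of the sizes of its balls of radius $j$. Its *growth rate* is $\limsup_j j^{-1}\ln B(j)$.

**Corollary 1.** *Let $K\ge3$. In both cases the following hold, with positive constants that depend only on $(\varrho,\nu,\bar R,\bar M)$.*

*(i) For every connected graph,*
$$c\sqrt{D_G(\tau^*)}\le\mathcal P(G)\le C\,(\ln K)^2\sqrt{D_G(\tau^*)} .$$

*(ii) The maximum of $\mathcal P(G)$ over graphs with $K$ vertices is of exact order $\sqrt K$.*

*(iii) $\mathcal P$ is bounded on a family whose growth rate is below $2\tau^*$, and unbounded on a family whose growth rate is above $2\tau^*$. It is therefore bounded for every choice of the parameters if and only if the growth rate is zero.*

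*(iv) For $d_{\max}\ge3$, $\mathcal P$ is bounded on the graphs of degree at most $d_{\max}$ if and only if*
$$\bar\nu\Big(\frac{d_{\max}}{2\sqrt{d_{\max}-1}}-1\Big)<1-\varrho .$$

**Proof:** See Appendix G. ∎

Theorem 3 gives a similar contrast for the ordinary final-size PoA. Suppose $B(j)=O(j^\alpha)$, as for lattices. For bounded $R$ and $M$, and outside the exceptional set,
$$\mathrm{PoA}=O\Big(\big((2+\ln(1/\epsilon))/\eta\big)^{4+\alpha/4}\Big),$$
however many regions there are. On arbitrary graphs the bound is $O(\delta^{-4}\sqrt K)$. The power of $K$ cannot be lowered: on the star there is a game with $\epsilon\ge cK^{-5/2}$ and $\mathrm{PoA}\ge c\sqrt K$ for every $t\in[0,1]$ (Appendix F).

## V. Conclusion

For reciprocal contacts and comparable regions, the worst-case loss in the two settings of Sec. IV is governed by how fast neighborhoods grow in the contact graph. It stays bounded when regions interact as on a lattice, and reaches order $\sqrt K$ when a hub is present. The constants are large and have not been optimized, so the results describe scaling and are not calibrated estimates. We have not determined whether the factor $\ln^2K$ can be removed, nor whether the factor $\Theta$ is needed for supercritical epidemics on a finite horizon.

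## Appendix

If $x=1-e^{-y}$ with $y\ge0$, then

$$(1-x)y\le x,\qquad y\ge x+x^2/2,\qquad\text{and}\quad y\le x+x^2\ \text{ when }x\le1/2. \tag{7}$$

For a vector $z$, write $\tilde z=\sqrt\pi\,z$, and let $\omega=\sqrt m$. Then $\widetilde{Qz}=S\tilde z$ and $p_kz_k=\omega_k\tilde z_k$.

### A. Proof of Lemma 1

(i) By (3), $x$ is a fixed point of $F(z)=1-e^{-vQ(z+g)}$. Let $x\ge0$ be any fixed point. Put $y=vQ(x+g)>0$ and $a=1-e^{-y}(1+y)>0$. Then
$$x-WQx\ge x-(1-x)y=a .$$
Since $x>0$, this gives $r(WQ)<1$ and $x\ge Pa$.

The map $F$ is concave, with Jacobian $WQ$ at $x$. So $z\le F(z)$ implies $z-x\le WQ(z-x)$, and hence $z\le x$. In particular the nonnegative fixed point is unique. The implicit function theorem now gives smoothness and the formula for $\mu_k$. Finally, $P_{kk}\le x_k/a_k$, so
$$v_k\mu_k=P_{kk}e^{-y_k}y_k\le\frac{x_ky_k}{e^{y_k}-1-y_k}\le2 .$$

(ii) The vector $j=i/s^0$ solves the cooperative linear system $\dot j=(W(t)Q-I)\Gamma j$, and $W(t)\ge W(T)$ for $t\le T$. Suppose $r=r(W(T)Q)>1$. Choose $\varphi\ge0$ such that $\Gamma\varphi$ is a Perron vector of $W(T)Q$ and $\max_ks_k^0\varphi_k=\epsilon$. Then $\varphi\le j(0)$, and $e^{(r-1)\underline\gamma t}\varphi$ is a subsolution on $[0,T]$. Since $i(T)\le1$, we get $\epsilon\,e^{(r-1)\underline\gamma T}\le1$.

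(iii) Define $\mathcal Lz=\Gamma^{-1}\dot z+z-W(t)Qz$. If $\mathcal Lz\ge0$ and $z(0)\ge0$, then $z\ge0$. Let $\zeta=v_k\,\partial n/\partial v_k$, so that $\zeta(0)=0$ and $\mu_k=(1-x_k)(h_k+(Q\zeta)_k)$. By (2) and (7), at every time,
$$\mathcal L\zeta=w_kh_k\mathbf e_k\le x,\qquad \mathcal L\dot n=0,\qquad \mathcal Ln=g+x-wh\ge0 .$$
Thus $z=t(\dot n+\bar\gamma n)$ satisfies $\mathcal Lz\ge\Gamma^{-1}(\dot n+\bar\gamma n)\ge g+x$. It follows that
$$\zeta(T)\le z(T)\le\bar\gamma T(x+g)\le(\bar\gamma/\underline\gamma+\bar\gamma T)(x+\bar g),$$
where the last step uses $1/(1-e^{-t})\le1+1/t$. With (3), this proves the first bound.

If $R_{\mathcal U}<1$, the constant vector $z=\bar V_{kk}h_k(T)(I-\bar VQ)^{-1}\mathbf e_k$ also satisfies $\mathcal Lz\ge\mathcal L\zeta$ on $[0,T]$. Hence
$$\mu_k\le h_k+(Qz)_k=h_k[(I-\bar VQ)^{-1}]_{kk}\le h_k/(1-R_{\mathcal U}).$$
The last inequality holds because the diagonal entries of $(\bar VQ)^j$ are at most $R_{\mathcal U}^j$.

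### B. Proof of Lemma 2

By Lemma 1(i), the matrix $\Phi=(W^{-1}-S)^{-1}$ is symmetric, positive definite and entrywise nonnegative, and $\Phi_{kk}=w_kP_{kk}$. Fix $k$ and let $\varphi=\Phi\mathbf e_k$, so that

$$\varphi=w_k\mathbf e_k+WS\varphi. \tag{8}$$

We bound $\varphi_\ell/\varphi_k$ in two ways. First, positive definiteness gives $(\varphi_\ell/\varphi_k)^2\le\Phi_{\ell\ell}/\Phi_{kk}$.

Second, $h\ge Qx\ge QWh$ by (7), so the positive vector $f=W\tilde h$ satisfies $f\ge WSf$. The vector $z=f-(f_k/\varphi_k)\varphi$ vanishes at $k$ and satisfies $z_\ell\ge(WSz)_\ell$ for $\ell\ne k$. The corresponding principal submatrix of $WS$ has spectral radius below $1$, so $z\ge0$. This is the standard Harnack inequality $\varphi_\ell/\varphi_k\le f_\ell/f_k$.

Multiplying the two bounds gives

$$\frac{\varphi_\ell}{\varphi_k}\le\frac{\psi_\ell}{\psi_k},\qquad\text{where }\ \psi_\ell^3=\Phi_{\ell\ell}f_\ell=w_\ell^2P_{\ell\ell}\tilde h_\ell=w_\ell v_\ell\tilde\mu_\ell. \tag{9}$$

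Let a superscript $\mathcal F$ denote restriction to $\mathcal F$, with zeros elsewhere. Outside $\mathcal F$ we have $w\le v\le\hat w$. So (8) gives $\varphi\le w_k\mathbf e_k+\varphi^{\mathcal F}+\hat WS\varphi$, and hence $S\varphi\le H(w_k\mathbf e_k+\varphi^{\mathcal F})$. By (8) and (9),
$$P_{kk}=1+(S\varphi)_k\le1+\|H\|+w_kP_{kk}\,(H\psi^{\mathcal F})_k/\psi_k .$$
Therefore $P_{kk}\le2(1+\|H\|)$ or $\psi_k\le2w_k(H\psi^{\mathcal F})_k$. Since $\tilde\mu_k\le P_{kk}\tilde h_k=\psi_k^3/w_k^2$, in both cases
$$\big(\tilde\mu_k-2(1+\|H\|)\tilde h_k\big)^+\le8\,(H\psi^{\mathcal F})_k^3 .$$

For $z\ge0$, Hölder's inequality gives $(Hz)_k^3\le\|H\|_\infty(Hz^{3/2})_k^2$. Summing over $k$,
$$\sum_k(H\psi^{\mathcal F})_k^3\le\|H\|_\infty\|H\|^2\sum_{\ell\in\mathcal F}\psi_\ell^3\le\|H\|_\infty\|H\|^2\sum_{\ell\in\mathcal F}v_\ell\tilde\mu_\ell .$$
Inserting the weights $\omega$ on both sides costs at most the factor $\max\omega/\min\omega=\sqrt M$.

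### C. Proof of Theorem 1

Let $u^*$ be optimal for the rates $\kappa\beta$. Denote by $x^*$ and $J_k^*$ its outcome and costs under those rates. Put $v^*=1-u^*$, $w^*=v^*(1-x^*)$, $W^*=\mathrm{diag}(w^*)$ and $O=\sum_kJ_k^*=\mathrm{OPT}(\kappa)$.

We have $r(W^*Q)\le R_{\mathcal U}$, and Lemma 1 applied to $\kappa\beta$ bounds $\kappa\,r(W^*Q)$. So (5) gives $r(W^*Q)\le\varrho$.

By (3), $y^*=-\ln(1-x^*)\ge v^*Q\bar g$. Using the tangent to $1-e^{-y}$ at $y^*$, together with (3) and (7), we obtain for every profile of the original game

$$1-e^{-v^*h}\le x^*+W^*Qx,\qquad W^*Q\bar g\le x^*. \tag{10}$$

*Step 1: decay along the graph.* Put $\tau=\lambda\tau^*$, $\Delta=(1-\lambda)(1-\varrho)$ and $\hat W=(1+\Delta/2)W^*$. The symmetric matrix $X=(W^*)^{1/2}S(W^*)^{1/2}$ satisfies $\|X\|\le\varrho$ and $\|X^{\rm off}\|\le\bar\nu$. Hence $\hat X=(1+\Delta/2)X$ has norm at most $(1+\varrho)/2$. The matrix of Lemma 2 is
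$$H=S+S\hat W^{1/2}(I-\hat X)^{-1}\hat W^{1/2}S .$$
It is symmetric and nonnegative. Since $\|\hat W\|\le3/2$,
$$\|H\|\le L:=4\bar R^2/(1-\varrho).$$

Fix $k$ and let $\Lambda=\mathrm{diag}(e^{\tau d(k,\ell)})_\ell$. The symmetric part of $\Lambda X\Lambda^{-1}$ is nonnegative and entrywise at most $X+(\cosh\tau-1)X^{\rm off}$. By (4) and convexity of $\cosh$, its norm is at most $\varrho+\lambda(1-\varrho)=1-\Delta$. So
$$\langle z,(I-\Lambda\hat X\Lambda^{-1})z\rangle\ge\tfrac\Delta2\|z\|^2\quad\text{for all }z,$$
which gives $\|\Lambda(I-\hat X)^{-1}\Lambda^{-1}\|\le2/\Delta$.

By (4), $\bar\nu e^\tau\le2$. Also $\|S^{\rm off}\|\le\min(\nu,R)\le\bar\nu\bar R/\varrho$. Thus $\|\Lambda S\Lambda^{-1}\|\le R+e^\tau\|S^{\rm off}\|\le3\bar R/\varrho$, and therefore
$$\|\Lambda H\Lambda^{-1}\|\le30\bar R^2/(\varrho^2\Delta).$$
Since $\Lambda^{-1}\mathbf e_k=\mathbf e_k$, the Cauchy–Schwarz inequality gives $\sum_\ell H_{\ell k}\le\|\Lambda H\Lambda^{-1}\|\sqrt{D_G(\tau)}$. Hence

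$$\sqrt M\,\|H\|_\infty\le\chi:=\frac{30\bar R^2}{\varrho^2\Delta}\sqrt{M\,D_G(\tau)}. \tag{11}$$

*Step 2: health losses.* Let $u$ be an equilibrium. The deviation $u_k\mapsto\max(u_k,u_k^*)$ raises $C_k$ by at most $C_k(u_k^*)$. By monotonicity, it leads to an attack rate of at most $1-e^{-v_k^*h_k}$. With $b_k=J_k^*/p_k$, the equilibrium condition and (10) give
$$\mathbb Ex\le b+W^*Q\,\mathbb Ex .$$
Since $W^*\le\hat W$, it follows that $S\,\mathbb E\tilde x\le H\tilde b$. By (11), $\sum_kp_k(Q\,\mathbb Ex)_k\le\chi O$. Using (10) again and $\chi\ge1$,

$$\mathbb E\sum_kp_kx_k\le2\chi O,\qquad \mathbb E\sum_kp_kw_k^*\big(Q(x+\bar g)\big)_k\le2\chi O. \tag{12}$$

*Step 3: socio-economic losses.* Consider the deviation $u_k\mapsto u_k-t(u_k-u_k^*)^+$ and let $t\downarrow0$. Differentiation under the expectation is allowed because $J_k$ is continuously differentiable on a compact set. We obtain
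$$\mathbb E[C_k'(u_k)(u_k-u_k^*)^+]\le\mathbb E[p_k\mu_k(u_k-u_k^*)^+]\le p_kv_k^*\,\mathbb E\mu_k .$$
Since $C_k$ is convex and nondecreasing, $\mathbb EC_k(u_k)\le C_k(u_k^*)+p_kv_k^*\mathbb E\mu_k$. The deviation to the constant $u_k^*$ gives $\mathbb EC_k(u_k)\le C_k(u_k^*)+p_k$. Averaging these two bounds with weights $1-x_k^*$ and $x_k^*$, and summing,

$$\mathbb E\sum_kC_k(u_k)\le O+\sum_kp_kw_k^*\,\mathbb E\mu_k. \tag{13}$$

If $T<\infty$, then Lemma 1(iii), (12) and (13) bound the social cost by $5\chi\Theta'O$, where $\Theta'\le L\Theta$.

*Step 4: the case $T=\infty$.* Let $\mathcal F$ be as in Lemma 2. For $\ell\in\mathcal F$,
$$\tfrac\Delta3\,v_\ell\le v_\ell-w_\ell^*\le(u_\ell^*-u_\ell)^++v_\ell x_\ell^* .$$
The deviation $u_\ell\mapsto u_\ell+t(u_\ell^*-u_\ell)^+$, $t\downarrow0$, and convexity give
$$\mathbb E[p_\ell\mu_\ell(u_\ell^*-u_\ell)^+]\le\mathbb E[C_\ell'(u_\ell)(u_\ell^*-u_\ell)^+]\le C_\ell(u_\ell^*).$$
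Since $v_\ell\mu_\ell\le2$, these two displays imply
$$\mathbb E\sum_{\ell\in\mathcal F}p_\ell v_\ell\mu_\ell\le6O/\Delta .$$
Lemma 2, (11) and (12) now yield
$$\sum_kp_kw_k^*\,\mathbb E\mu_k\le4(1+L)\chi O+48L^2\chi O/\Delta .$$
By (12), (13) and $L\ge4$, the social cost is at most $50L^2\chi O/\Delta$.

In all cases $\mathrm{PoA}_\kappa\le50L^2\chi\Theta/\Delta$, which is (6) with $A=24000$.

### D. Proof of Theorem 2

We may assume $\nu=\bar\nu$. Put $q=e^{-\tau^*}$ and $D=D_G(\tau^*)$, and first let $T=\infty$.

*The network.* Let $o$ attain the maximum that defines $D$. We may take $o$ of degree at least $2$, because the neighbor of a leaf has a sum at least as large as that of the leaf. Take a breadth-first spanning tree rooted at $o$, write $|\ell|=d(o,\ell)$, and give each vertex $\ell$ the mass $q^{2|\ell|}$. Let $o'$ be a child of $o$ whose subtree has least mass. Deleting that subtree leaves a tree $\mathcal T$ of mass at least $D/2$.

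For $\ell\in\mathcal T$, let $a_\ell$ be the mass of the subtree of $\mathcal T$ rooted at $\ell$. Put $f_\ell=\sqrt{a_\ell/a_o}$ on $\mathcal T$, and $f_\ell=1$ elsewhere. Let $\vartheta_\ell=\sum_cf_c^2/f_\ell^2\le1$, where $c$ runs over the children of $\ell$ in $\mathcal T$. Let $\ell^-$ be the parent of $\ell$, with the convention $o^-=o'$. For $\ell\in\mathcal T$, set
$$Q_{\ell\ell^-}=Q_{\ell^-\ell}=\frac\nu2\,\frac{f_\ell}{f_{\ell^-}},\qquad Q_{\ell\ell}=\varrho-\nu+\frac\nu2\,q(1-\vartheta_\ell).$$
Set $Q_{\ell\ell}=\varrho/2$ outside $\mathcal T$, and let all other entries vanish. Then $Qf\le\varrho f$ and $Q^{\rm off}f\le\nu f$. So $R\le\varrho$ and the coupling is at most $\nu$.

Take $N_k=\gamma_k=p_k=1$, $s_k^0=1/2$ and $\beta=2Q$. With $\xi=\min_\ell f_\ell/(6K^2)$, take $g_{o'}=1$ and $g_\ell=\xi$ for $\ell\ne o'$. The costs and action sets are those of the statement.

*The equilibrium.* By Lemma 1(i),
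$$x_k(0,u_{-k})-x_k(u)\le\min\{1,\,2\ln(1/v_k)\}\le4u_k .$$
Therefore

$$J_k(u)-J_k(0,u_{-k})\ge u_k, \tag{14}$$

and $u=0$ is the only equilibrium. This argument is valid for any transmission rates.

For $t>0$, let $\phi^{(t)}_\ell=f_\ell t^{|\ell|}$ on $\mathcal T$, and $0$ elsewhere. For $\ell\in\mathcal T\setminus\{o\}$,
$$(Q\phi^{(t)})_\ell=\Big[\varrho-\nu+\frac\nu2\big(t^{-1}+\vartheta_\ell t+(1-\vartheta_\ell)q\big)\Big]\phi^{(t)}_\ell .$$
By (4), the bracket equals $1$ for $t=q$. For $t=q^2$, it is at least $\varrho+\nu(\cosh2\tau^*-1)\ge1+3(1-\varrho)$.

Let $\sigma=\nu(1-\varrho)/8$ and $z=\sigma(\phi^{(q)}+\phi^{(q^2)})$. Then $z\le2\sigma\le1/4$ and $z^2\le4\sigma^2\phi^{(q^2)}$. Hence $Qz\ge z+z^2$ on $\mathcal T\setminus\{o\}$. At the root, $(Qg)_o\ge\nu/2\ge z_o+z_o^2$. So $z\le1-e^{-Q(z+g)}$ by (7), and Lemma 1(i) gives $x\ge z$. Since $f_\ell\ge q^{|\ell|}/\sqrt{a_o}$, the equilibrium cost is at least
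$$\sigma\sum_{\ell\in\mathcal T}f_\ell q^{|\ell|}\ge\sigma\sqrt{a_o}\ge\sigma\sqrt{D/2}.$$

*The planner.* Under the rates $\kappa\beta$, take $v_o=\xi$ and $v_\ell=1$ for $\ell\ne o$. The entries of $\kappa Q$ are at most $1$, so $x_o\le2K\xi$. For $k\in\mathcal K'=\mathcal K\setminus\{o,o'\}$, (7) gives
$$x_k+x_k^2/2\le\kappa\sum_{\ell\ne o'}Q_{k\ell}(x_\ell+\xi).$$
Multiply by $f_k$, sum over $\mathcal K'$, and use $\kappa Qf\le f$. This gives $\sum_{\mathcal K'}f_kx_k^2\le2(x_o+K\xi)\le6K\xi$. By the Cauchy–Schwarz inequality and the choice of $\xi$, $\sum_{\mathcal K'}x_k\le1$. Thus $\mathrm{OPT}(\kappa)\le5+3=8$, which proves the claim for $T=\infty$ with $91$ in place of $100$.

*Finite horizons.* As $T\to\infty$, the costs increase to their final-size values, uniformly on $\mathcal U$ by Dini's theorem. So $\mathrm{OPT}(\kappa)\le8$ for all $T$. By (14), $\mathbb Eu_k\to0$ uniformly over equilibria. Their costs therefore converge to the final-size cost of $u=0$, and the claim follows.

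### E. Proof of Proposition 1

In both examples $\gamma_k=p_k=1$, $s_k^0=1/2$ and $\beta=2Q$.

(i) Take $N_k=1$, $\mathcal U_k=[0,1/2]$, $g_1=g_2=\nu^6/6$ and
$$Q=\begin{pmatrix}0&\nu\\ \nu&1-\nu^2/2\end{pmatrix},\qquad J_1=8\nu^3u_1+x_1,\qquad J_2=5u_2+x_2 .$$
By (14), $u_2=0$ is dominant. Together with a best response $u_1$, it forms a pure NE.

Let $u_2=0$. From $x_1\le v_1\nu(x_2+g_2)$ and (7), we get $x_2^2\le(2v_1-1)\nu^2x_2+\nu^6$. Hence $x_2\le(2v_1-1)\nu^2+\nu^3$ and $x_1\le2\nu^3$. The profile $(1/2,0)$ therefore costs at most $7\nu^3$.

Comparison with $u_1=0$ shows that a best response has $u_1\le1/4$. Then $x_1\ge1-e^{-3\nu x_2/4}\ge2\nu x_2/3$, and (7) gives $x_2+x_2^2\ge(1+\nu^2/6)x_2$. Since $x_2>0$, the NE costs at least $x_2\ge\nu^2/6$.

(ii) Take $Q_{11}=1/2$, $Q_{k+1,k}=2$, and all other entries zero. Let $g_1=1$, $g_k=\xi$ for $k\ge2$, $J_k=5u_k+x_k$ and $\mathcal U_k=[0,1-\xi]$. By (14), the equilibrium is $u=0$, and induction gives $x_k\ge1-e^{-1}>1/2$ for all $k\ge2$. Under the rates $\kappa\beta$, take $v_2=\xi$ and $v_k=1$ otherwise. Then $x_k\to0$ for all $k\ge2$ as $\xi\to0$. So $\mathrm{OPT}(\kappa)\le7$ for small $\xi$.

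### F. Proof of Theorem 3

The function $\Psi(t)=\ln\mathrm{OPT}(e^t)$ is nondecreasing. For any rates, $x+g\le1/s^0\le g/\epsilon$. By (3), multiplying $\beta$ by $e^2$ therefore multiplies $vh$, and hence $x$, by at most $e^2/\epsilon$. So $\Psi(2)-\Psi(0)\le2+\ln(1/\epsilon)$, and
$$\int_0^1\big(\Psi(t+\delta)-\Psi(t)\big)\,dt\le\delta\big(\Psi(2)-\Psi(0)\big)\le\eta .$$
By Markov's inequality, the integrand is at most $1$ outside a set of measure at most $\eta$. For such $t$, the game with rates $e^t\beta$ satisfies $\mathrm{PoA}\le e\,\mathrm{PoA}_\kappa$ with $\kappa=e^\delta$.

Apply Theorem 1 to that game, with $\varrho=e^{-\delta}$, $\lambda=1/2$, and $e\bar R$ as the bound on both the reproduction number and the coupling. Then $\bar\nu=\varrho$ and $\cosh\tau^*=e^\delta$, so $\tau^*\ge\sqrt{2\delta}$. Since $\delta\le1/2$, we also have $1-\varrho\ge\delta/2$ and $\varrho^2\ge1/e$. The theorem follows.

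For the example in Sec. IV, take the game of Appendix D on the star, with $\nu=\varrho=1/e$. There $\min f\ge q/\sqrt K$, so $\epsilon=\xi/2\ge cK^{-5/2}$. For every $t\in[0,1]$, the equilibrium remains $u=0$ by (14). Its cost is at least $c\sqrt K$ by monotonicity, while $\mathrm{OPT}(e^t)\le8$.

### G. Proof of Corollary 1

In both settings Theorem 1 applies with $\Theta=1$, and the game of Theorem 2 is admissible.

(i) Take $1-\lambda=1/(2\ln K)$. Hölder's inequality gives $D_G(\lambda\tau^*)\le K^{1-\lambda}D_G(\tau^*)^\lambda\le\sqrt e\,D_G(\tau^*)$.

(ii) Take $\lambda=0$ for the upper bound. The star has $D_G(\tau^*)\ge(K-1)e^{-2\tau^*}$.

(iii) The supremum of $D_G(\tau)$ over the family lies between $\sup_jB(j)e^{-2\tau j}$ and $\sum_jB(j)e^{-2\tau j}$. If the growth rate is below $2\tau^*$, the series converges at $\tau=\lambda\tau^*$ for some $\lambda<1$. If it is above $2\tau^*$, the lower estimate is infinite at $\tau^*$. Finally, $\tau^*\to0$ when $\nu=\varrho\to1$.

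(iv) By (4), the stated inequality is equivalent to $\ln(d_{\max}-1)<2\tau^*$, in which case (iii) applies. Otherwise, the ball of radius $j$ in the $d_{\max}$-regular tree has $D_G(\tau^*)\ge j$, and Theorem 2 shows that $\mathcal P$ is unbounded.

## References

[1] O. Lindamulage De Silva, S. Lasaulce and I.-C. Morărescu, "On the efficiency of decentralized epidemic management and application to Covid-19," arXiv:2106.06220, 2021.

[2] O. Lindamulage De Silva, S. Lasaulce, I.-C. Morărescu and V. S. Varma, "A game theory analysis of decentralized epidemic management with opinion dynamics," arXiv:2407.05020, 2024.

[3] J. Aspnes, K. Chang and A. Yampolskiy, "Inoculation strategies for victims of viruses and the sum-of-squares partition problem," *J. Comput. Syst. Sci.*, 72(6):1077–1093, 2006.

[4] T. Moscibroda, S. Schmid and R. Wattenhofer, "When selfish meets evil: Byzantine players in a virus inoculation game," *Proc. ACM PODC*, 35–44, 2006.

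[5] M. DiCicco, H. Poskanzer and D. Reichman, "Inoculation strategies for bounded degree graphs," arXiv:2304.12303, 2023.

[6] S. Saha, A. Adiga and A. Vullikanti, "Equilibria in epidemic containment games," *Proc. AAAI*, 28, 2014.

[7] G. Bouveret and A. Mandel, "Social interactions and the prophylaxis of SI epidemics on networks," *J. Math. Econ.*, 93:102486, 2021.

[8] Y. Zhang and S. Kapoor, "Equilibrium and selfish behavior in network contagion," arXiv:2503.00078, 2025.

[9] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *J. ACM*, 49(2):236–259, 2002.

[10] E. J. Friedman, "Genericity and congestion control in selfish routing," *Proc. IEEE CDC*, 2004.

[11] J.-M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, 34:251–270, 1973.

[12] K.-T. Sturm, "On the $L^p$-spectrum of uniformly elliptic operators on Riemannian manifolds," *J. Funct. Anal.*, 118:442–453, 1993.

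[13] T. Hutchcroft, O. Rospuskova and O. Tamuz, "Local coordination and the geometry of social networks," arXiv:2602.12571, 2026.

[14] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, 3:170–174, 1952.

[15] M. O. Jackson, *Social and Economic Networks*, Princeton University Press, 2008.
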